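\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Rand}{\textup{\textsf{Rand-Perm}}}
\newcommand{\OBJ}{\widehat{W}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\title{Fill the Hot-Spot:\\ A Short Proof of Convergence for Matching in Rideshare}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fill the Hot-Spot}
\institute{}
\maketitle

\begin{abstract}
A rideshare platform moves a driver every time it serves a request, so its
expected profit changes from round to round. Curry et al.\ (2019) showed that,
under two natural dispatch policies, this profit converges exponentially fast
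and its average over $T$ rounds converges at rate $1/T$. We give a short proof
of their theorem from first principles. A potential function steers every
placement of the drivers to one fixed placement, and a classical averaging step
then traps the profit in shrinking intervals. The proof handles both policies
at once, invokes no theorem about Markov chains, and gives explicit constants
for every instance.
\end{abstract}

\section{Introduction}

Dispatch policies in rideshare are often judged by their long-run profit. This
makes sense only if the profit settles down, wherever the drivers start.
Curry, Dickerson, Sankararaman, Srinivasan, Wan and Xu~\cite{curry} studied this
question in a Markov chain model with a fixed fleet, a capacity at each
location, and one \emph{hot-spot} that exchanges riders with all other
locations. Their Main Convergence Theorem says that, for the policies
$\Samp(\alpha)$ and $\Rand(\phi)$, the per-round profit and the average profit
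have a common limit, and it bounds the two errors.

Their proof writes down the two transition matrices and verifies irreducibility
and aperiodicity in eight cases. It then invokes the convergence theorem for
finite Markov chains, passes from total variation distance to the probabilities
that drivers are available (with one lemma for each policy), and reassembles
the profit from these probabilities.

\xhdr{Our contributions.}
We replace these steps by one lemma and one averaging step. Fix a target state
with as many drivers as possible at the hot-spot, and measure the distance to
it \emph{without counting the hot-spot}. Away from the target, some request
reduces this distance by one. At the target, a request ending at the hot-spot
changes nothing. Hence the target can be reached from anywhere in exactly $2m$
rounds, where $m$ is the number of drivers, and every $2m$ rounds shrink the
influence of the initial state on the profit by a fixed factor. We never need
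irreducibility, periods, a stationary distribution or a formula for the
transition matrix. The constants, which \cite{curry} makes explicit only for
uniform arrivals and capacity at most two, come out explicitly in general. A
small example shows that both orders of convergence are attained.

\section{Preliminaries}

We recall the model of~\cite{curry}.

\xhdr{A Markov chain model of rideshare.}
A grid $\cU$ has $n\ge2$ locations, and $\cN(u)$ is the set of (at most four)
grid neighbors of $u$. There are $m$ identical drivers, and each location holds
at most $c$ of them, where $1\le m\le cn$. The state space is
\[
\Omega=\Big\{\x\in\{0,1,\ldots,c\}^{\cU}:\ \sum_u x_u=m\Big\}.
\]
In each round at most one request arrives. It has type $r=(u,v)$, with origin
$u$ and destination $v$, with probability $p_r$, where $\sum_r p_r\le1$. Serving
it earns $w_r\ge0$. Let $w=\max_r w_r$.

\xhdr{Dispatching policy.}
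Given the state $\x$ and a request $(u,v)$, a policy $\sigma$ either rejects the
request or selects a location $s\in\{u\}\cup\cN(u)$, possibly at random. If
$x_s\ge1$ and $x_v<c$, the request is \emph{served from $s$}, and one driver
moves from $s$ to $v$. If no request is served, the state stays the same. Write
$P(\x,\y)$ for the probability of going from $\x$ to $\y$ in one round, and
$(Pg)(\x)=\sum_{\y}P(\x,\y)g(\y)$ for a function $g$ on $\Omega$.

\xhdr{Objective functions.}
The expected profit of a round played in state $\x$ is
\[
f(\x)=\sum_r p_r\,w_r\,\Pr[\sigma\text{ serves $r$ in state }\x]\ \in\ [0,w].
\]
For an initial state $\x_0$, the two objectives are the expected profit at time
$t$ and its average over $T$ rounds:
\begin{align}
W(\sigma,t)&=(P^tf)(\x_0),\label{eq:W}\\
\OBJ(\sigma,T)&=\frac1T\sum_{t=1}^T W(\sigma,t).\label{eq:avg}
\end{align}

\section{Assumptions \& Related Work}

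\xhdr{Model assumptions.}
We use the five assumptions of~\cite{curry}. Four are built into the model
above: a fixed fleet, instantaneous trips, a common capacity, and IID requests.
The remaining one is the \emph{hot-spot assumption}, namely that some location
$u^*$ satisfies
\[
p:=\min_{u\ne u^*}\ \min\{p_{(u,u^*)},\,p_{(u^*,u)}\}>0.
\]
Note that $p\le1/2$.

\xhdr{Related work.}
Our averaging step is the classical argument of Markov and Doeblin for a
stochastic matrix with a positive column; see Doob~\cite[Chapter~V]{doob} or
Seneta~\cite{seneta}. A similar idea underlies the convergence
theorem~\cite[Theorem~4.9]{levin} used in~\cite{curry}. We claim no novelty for
this step, and we prove it in full.

Bouillard, Bu\v{s}i\'c and Rovetta~\cite{bouillard} show that coupled copies of
a closed queueing network with finite capacities coalesce, and use this for
perfect sampling. Their networks move customers in the way that $\Samp(\alpha)$
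moves drivers, but lack the state-dependent fallback of $\Rand(\phi)$.
Fielbaum, Cominetti and Correa~\cite{fielbaum} prove convergence of the
expected cost in a spatial matching model without capacities, using
irreducibility and aperiodicity in the finite case.

\xhdr{Comparison with the original proof.}
The closest work is~\cite{curry} itself, which contains the only earlier proof
of the theorem that we know. We borrow two observations from its Appendix~B.
Drivers can be routed through the hot-spot, in an order that depends on whether
it is full; and the chain can stay put when the hot-spot is full or holds all
the drivers. Our simplification is to make one such state the only target, to
reach it by a single potential, and to average the profit function directly.

\section{Dispatching Policies}

The two policies of~\cite{curry} treat a request $(u,v)$ as follows.
\begin{itemize}
\item $\Samp(\alpha)$, for $0<\alpha\le1$, selects $u$ with probability $\alpha$
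and each neighbor of $u$ with probability $(1-\alpha)/4$. At the boundary of
the grid, it rejects with the leftover probability.
\item $\Rand(\phi)$ selects $u$ if $u$ has a driver. Otherwise it searches
$\cN(u)$ for a driver, in the order $\phi$.
\end{itemize}
Set $\alpha=1$ in the case of $\Rand(\phi)$. The convergence proof uses only the
following property, which both policies have by definition.
\begin{equation}\label{eq:star}\tag{$\star$}
\text{If $x_u\ge1$ and $x_v<c$, a request $(u,v)$ is served from $u$ with
probability at least $\alpha$.}
\end{equation}
Let $\ep=(\alpha p)^{2m}\in(0,1/4]$ and $\beta=(1-\ep)^{1/(2m)}\in(0,1)$.

\begin{theorem}[Main Convergence Theorem]\label{thm:main}
Let $\sigma$ be $\Samp(\alpha)$ with $\alpha>0$, or $\Rand(\phi)$. Under the
hot-spot assumption there is a number $W^*$ such that, for every initial state
and all $t,T\ge1$,
\[
|W(\sigma,t)-W^*|\le 2w\,\beta^t
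\qquad\text{and}\qquad
|\OBJ(\sigma,T)-W^*|\le\frac{2mw}{\ep\,T}.
\]
\end{theorem}

This is Theorem~1 of~\cite{curry}, with explicit constants. The rates are
written there as $\Theta(\beta^t)$ and $\Theta(T^{-1})$. As that paper explains,
they refer to bounds on the absolute error: upper bounds are proved for all
instances, and a lower bound is shown separately by example. We do the same.
Section~\ref{sec:lower} gives the example, and also shows that no positive
lower bound can hold for all instances.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a state $\z\in\Omega$ with $z_{u^*}$ as large as possible.

\begin{lemma}\label{lem:steer}
$P^{2m}(\x,\z)\ge\ep$ for every $\x\in\Omega$.
\end{lemma}

\begin{proof}
Let $d(\x)=\sum_{u\ne u^*}|x_u-z_u|$. Every state has $m$ drivers, so
$d(\x)\le2m$, and $d(\x)=0$ only for $\x=\z$.

Suppose that $\x\ne\z$. Since the totals agree, there are locations $u$ and $v$
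with $x_u>z_u$ and $x_v<z_v$. In particular $x_u\ge1$ and $x_v<c$, and
$u\ne u^*$ by the choice of $\z$. If $x_{u^*}<c$, move a driver from $u$ to
$u^*$. If $x_{u^*}=c$, then $v\ne u^*$; move a driver from $u^*$ to $v$. In
either case $d$ drops by one, and by~\eqref{eq:star} the next round makes this
move with probability at least $\alpha p$.

In state $\z$, a request with destination $u^*$ leaves the state unchanged,
since any change would add a driver to $u^*$. Thus $P(\z,\z)\ge p\ge\alpha p$.

Moving from $\x$ to $\z$ in $d(\x)$ rounds, and staying there for $2m-d(\x)$
more, therefore has probability at least $(\alpha p)^{2m}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $f_t=P^tf$ and $I_t=[\min f_t,\max f_t]$, so that $W(\sigma,t)\in I_t$ for
every initial state. Each value of $f_{t+1}$ is a weighted average of values of
$f_t$. Hence $[0,w]\supseteq I_0\supseteq I_1\supseteq\cdots$, and these closed
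intervals have a common point $W^*$.

By Lemma~\ref{lem:steer}, the average
$f_{t+2m}(\x)=\sum_{\y}P^{2m}(\x,\y)f_t(\y)$ gives weight at least $\ep$ to
$f_t(\z)$. Splitting off weight $\ep$, we get
\[
f_{t+2m}(\x)\ \in\ \ep f_t(\z)+(1-\ep)I_t\qquad\text{for every }\x\in\Omega.
\]
The interval on the right does not depend on $\x$, so the lengths satisfy
$|I_{t+2m}|\le(1-\ep)|I_t|$. It follows that
\[
|W(\sigma,t)-W^*|\le|I_t|\le w(1-\ep)^{\lfloor t/(2m)\rfloor}
\le\frac{w\beta^t}{1-\ep}\le2w\beta^t .
\]
Summing over $t$ in blocks of $2m$ rounds gives
\[
|\OBJ(\sigma,T)-W^*|\le\frac1T\sum_{t\ge0}|I_t|
\le\frac{2mw}{T}\sum_{k\ge0}(1-\ep)^k=\frac{2mw}{\ep\,T},
\]
as required. \qed
\end{proof}

\begin{remark}
The proof applies to any policy with property~\eqref{eq:star}, and to any
function $f$ with values in $[0,w]$. Applied to indicators of sets of states,
with $w=1$, it shows that $P^t(\x_0,\cdot)$ is within total variation distance
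$2\beta^t$ of a limiting distribution $\pi^*$ that does not depend on $\x_0$.
Thus $W^*=\sum_{\x}\pi^*(\x)f(\x)$, which is the limit identified
in~\cite{curry}.
\end{remark}

\subsection{A Lower Bound on Convergence Rates}\label{sec:lower}

Neither order of convergence in Theorem~\ref{thm:main} can be improved in
general.

\begin{theorem}[Both orders are attained]\label{thm:lower}
For each policy in Theorem~\ref{thm:main}, there is an instance satisfying the
hot-spot assumption on which $|W(\sigma,t)-W^*|=\Theta(\lambda^t)$ and
$|\OBJ(\sigma,T)-W^*|=\Theta(T^{-1})$, where $\lambda=1-\alpha/2$.
\end{theorem}

\begin{proof}
Take two adjacent locations $u^*$ and $u$, with $m=c=1$, and start the driver at
$u^*$. The only requests are $(u^*,u)$, with probability $1/3$, and $(u,u^*)$,
with probability $1/6$. Both have profit $1$. Since $c=1$, a request is served
exactly when the driver changes location. Under either policy, this has
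probability $\alpha/3$ at $u^*$ and $\alpha/6$ at $u$.

Let $q_t$ be the probability that the driver is at $u^*$ at time $t$. Then
$q_0=1$ and $q_{t+1}=\lambda q_t+\alpha/6$, so $q_t=(1+2\lambda^t)/3$. Hence
Objectives~\eqref{eq:W} and~\eqref{eq:avg} are
\[
W(\sigma,t)=\frac{\alpha}{3}\,q_t+\frac{\alpha}{6}\,(1-q_t)
=\frac{2\alpha}{9}+\frac{\alpha}{9}\,\lambda^t,
\qquad
\OBJ(\sigma,T)=\frac{2\alpha}{9}+\frac{2\lambda(1-\lambda^T)}{9T},
\]
and the claim follows with $W^*=2\alpha/9$. \qed
\end{proof}

If both request probabilities in this example are changed to $1/4$, then $f$ is
the constant $\alpha/4$ and both errors are identically zero. The errors also
vanish, by symmetry, on a wrap-around grid of any size with one driver, uniform
arrivals and profit equal to distance. So the $\Theta$ in~\cite{curry} cannot be
read as a two-sided estimate on each instance.

\section{Conclusions \& Future Research}

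The convergence theorem of~\cite{curry} rests on one fact: the hot-spot lets the
platform steer its fleet to a fixed state and hold it there. Our constant
$1/\ep$ is exponential in $m$. Like the original theorem, whose constants are
unspecified, Theorem~\ref{thm:main} therefore does not imply rapid mixing, and
it does not replace the sharper bounds of~\cite{curry} for uniform arrivals
with $c\le2$. It would be interesting to know whether an equally short argument
gives bounds polynomial in $m$, $n$ and $1/(\alpha p)$ for these two policies.

\end{document}
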